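# Feature Dropout Revisited: A Short Proof of the BayesNAM Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian neural additive model (BayesNAM) of Kim et al. relies on feature dropout to keep an explanation from settling on one feature. Its main theorem states that, in a Gaussian data model, the accuracy gap between using $k\ge 3$ features and using one is positive and increases with the dropout rate on $[0,\frac12]$. The original proof combines a recursion in $k$, several case distinctions, and numerical values of Gaussian integrals. In this paper, we prove the whole theorem from one elementary inequality: for $j\ge2$, the $j$-th retained feature adds less than $\frac{1}{4j}$ times the accuracy of the first. After a single differentiation, the theorem reduces to $3k-1\le 2^k$. The same computation covers $k=2$ up to rate $\frac37$, and it gives a range of rates whose endpoint increases to $\frac34$ as $k$ grows.

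## 1 Introduction

Explainable models are useful only when their explanations can be trusted. A neural additive model (NAM) [1] assigns one network to each feature and adds the outputs, so the contribution of every feature can be plotted. When several features carry the same information, however, two training runs may give the credit to different features.

Kim et al. [2] recently introduced BayesNAM to expose these alternative explanations. One of its components is feature dropout, which removes each feature with probability $\tau$ during training. They justify it by a theorem: the advantage of using several features over using one is positive, and it grows with $\tau$. Their proof takes several pages and needs separate computations for $k=3$, $k=4$, $k=5$, and $k\ge6$ features.

In this paper, we show that one computation suffices. The idea is to measure the gain from each additional feature against the accuracy of the first feature. That accuracy then factors out of the estimate, and what remains does not depend on the signal-to-noise ratio.

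This paper makes three contributions:

- We bound the gain from an additional Gaussian feature relative to the accuracy of a single feature.
- We deduce Theorem 1 of [2] at full strength. The proof uses no recursion, no case distinction, and no numerical integration.
- We read off a wider range of dropout rates from the same estimate, and show that this range is close to the best possible for large $k$.

## 2 Related Work

### 2.1 Neural Additive Model and Feature Dropout

Agarwal et al. [1] proposed NAMs together with feature dropout. Later variants share basis functions among features [3] or use Laplace approximations to quantify uncertainty [4]. The theorem studied here is due to Kim et al. [2], whose data model adapts that of Tsipras et al. [5]. Theirs is the only earlier proof of which we are aware.

That proof first treats $k=3$ by optimizing three linear combinations of Gaussian probabilities over the signal-to-noise ratio. It passes to larger $k$ through Pascal's identity, splits the range of $\tau$ at $\frac38$, and handles $k=4$, $k=5$, and $k\ge6$ separately on the upper part. Its Lemma 2 is the closest antecedent of our argument. Writing $q_j$ for the accuracy with $j$ retained features, that lemma yields $j(q_j-q_{j-1})\le0.147$ for $j\ge3$. It is proved by maximizing each increment and then differentiating the weighted maximum with respect to $j$.

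We owe to [2] both the binomial formula for the accuracy and the idea of bounding $j(q_j-q_{j-1})$. In contrast to their bound, ours is proportional to $q_1$ and includes $j=2$. These two changes remove the rest of the case analysis. No result of [2] is assumed below.

### 2.2 Binomial Mixtures

Dropping features independently resembles classification with data missing completely at random. For Gaussian classes, Reyero Lobo et al. [6] condition on the missing pattern to bound the accuracy lost to missingness. We use the same conditioning, but our question concerns monotonicity in the rate.

The resulting binomial mixture is a Bernstein polynomial. The formula for its derivative in terms of first differences is classical [7]; see also [8] for a probabilistic treatment of the derivative. We derive the form we need in two lines.

## 3 Methodology

Section 3.1 sets up the data model and expresses the best accuracy as a binomial mixture. Section 3.2 states the theorem and explains the two steps of its proof.

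### 3.1 Rethinking Accuracy under Feature Dropout

We keep the setting of [2]. The target is $y\in\{-1,1\}$. Given $y$, the features $x_2,\dots,x_d$ are independent with law $\mathcal N(\lambda y,\sigma^2)$, where $\lambda,\sigma>0$. The model also has a feature $x_1$, which the classifiers in the theorem do not read.

The masks $u_i$ are independent Bernoulli variables with mean $1-\tau$, and they are independent of the data. A linear classifier $h=\operatorname{sign}(\sum_{i\ge2} w_iu_ix_i)$ is correct when $y\sum_{i\ge2} w_iu_ix_i>0$. As in [2], a zero score counts as an error, and training accuracy means the probability of being correct under dropout. For $1\le k\le d-1$, define

$$
\mathcal P(k,\tau)=\mathbb P\Big[\frac yk\sum_{i=2}^{k+1}u_ix_i>0\Big],
\qquad
\Delta\mathcal P(k,\tau)=\mathcal P(k,\tau)-\mathcal P(1,\tau).
$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. With the convention $0^0=1$, put

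$$
a=\frac\lambda\sigma,\qquad
q_j=\Phi(a\sqrt j)\quad(j\ge1),\qquad
b_j=\binom kj(1-\tau)^j\tau^{k-j}\quad(0\le j\le k).
$$

Thus $b_j$ is the probability that exactly $j$ of the $k$ features are retained.

**Lemma 1.** *The maximal accuracy of a classifier $h$ that uses only $k$ features is $\mathcal P(k,\tau)$, and*

$$
\mathcal P(k,\tau)=\sum_{j=1}^k q_jb_j. \tag{1}
$$

*(The proof is in the Supplements.)*

Formula (1) appears in [2], where equal weights are adopted without loss of generality. We include their optimality so that this part of the theorem is proved as well.

### 3.2 Monotonicity of the Accuracy Gap

By (1), the accuracy of one feature is $q_1(1-\tau)$, which falls at the constant rate $q_1$. The task is therefore to show that the accuracy of $k$ features falls more slowly.

**Theorem 1 (Feature Dropout Widens the Accuracy Gap [2, Theorem 1]).** *Let $\lambda,\sigma>0$. For every $k\ge3$ and $\tau\in[0,\frac12]$, the gap between the maximal accuracies with $k$ features and with one feature satisfies*

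$$
\Delta\mathcal P(k,\tau)>0
\qquad\text{and}\qquad
\frac{\partial}{\partial\tau}\Delta\mathcal P(k,\tau)>0 .
$$

*Sketch of proof.* The first step is the inequality $j(q_j-q_{j-1})<q_1/4$ for $j\ge2$. The second is to differentiate (1), which produces a binomial average of exactly these weighted increments. Together they give, for all $k\ge2$ and $0\le\tau<1$,

$$
\frac{\partial}{\partial\tau}\Delta\mathcal P(k,\tau)>\frac{q_1}{4}\big(4-B_k(\tau)\big),
\qquad
B_k(\tau):=1+\tau+\dots+\tau^{k-1}+3k\tau^{k-1}. \tag{2}
$$

The polynomial $B_k$ is increasing, and $B_k(\frac12)\le4$ is the same as $3k-1\le2^k$. Positivity of the gap then follows from its value at $\tau=0$. *(The complete proof is in the Supplements.)*

It matters that the increments are compared with $q_1$. At $k=3$ and $\tau=\frac12$, a common bound $c$ on the weighted increments shows only that the derivative is at least $q_1/4-c$. No absolute constant $c$ works here, because $q_1/4$ tends to $\frac18$ as $a\to0$, while $2(q_2-q_1)$ reaches about $0.166$ at another value of $a$.

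## 4 Implications

Kim et al. [2] observe in plots that the gap also increases for $k=2$ up to $\tau=0.4$, and that the range of monotonicity widens with $k$. Inequality (2) gives rigorous counterparts of both observations. Nothing in this section is needed for Theorem 1, and its proofs are in the Supplements.

### 4.1 Extending the Range of Dropout Rates

**Corollary 1.** *For $k\ge2$, let $\tau_k$ be the positive solution of $B_k(\tau)=4$. For all $\lambda,\sigma>0$, the gap is positive and strictly increasing on $[0,\tau_k]$. Moreover,*

$$
\tau_2=\tfrac37<\tau_3=\tfrac12<\tau_4<\cdots,\qquad \lim_{k\to\infty}\tau_k=\tfrac34 .
$$

### 4.2 Identifying the Limit of the Range

A particular signal-to-noise ratio may allow a wider range. For a guarantee that holds at every ratio, however, the limit $\frac34$ cannot be raised above $1-\phi(1)\approx0.758$.

**Proposition 1.** *Fix $\tau\in(1-\phi(1),1)$. For all sufficiently large $k$, the choice $\lambda/\sigma=(k(1-\tau))^{-1/2}$ makes the derivative of the gap negative at $\tau$.*

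## 5 Conclusion

We gave a short, self-contained proof of the feature dropout theorem behind BayesNAM. The monotonicity rests on one inequality, which compares the gain from the $j$-th feature with the accuracy of the first. The hypotheses $k\ge3$ and $\tau\le\frac12$ enter only in the last step, so the argument also supplies a guarantee for two features and for larger dropout rates.

## Supplements to Feature Dropout Revisited

### Proofs

#### Proof for Lemma 1

By symmetry, we may take the $k$ features to be $x_2,\dots,x_{k+1}$. The variables $yx_i$ are independent with law $\mathcal N(\lambda,\sigma^2)$. Condition on the set $S\subseteq\{2,\dots,k+1\}$ of retained features. If $S$ is empty or all weights on $S$ vanish, the accuracy is zero. Otherwise, by the Cauchy–Schwarz inequality, it is

$$
\Phi\left(a\,\frac{\sum_{i\in S}w_i}{\sqrt{\sum_{i\in S}w_i^2}}\right)\le q_{|S|}.
$$

The weights $w_i=1/k$ give equality for every nonempty $S$ at once. Averaging over $S$ proves both claims. ∎

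#### Preliminary Lemma for Theorem 1

**Lemma 2.** *For every $a>0$ and $j\ge2$, we have $j(q_j-q_{j-1})<q_1/4$.*

*Proof.* Let $q(t)=\Phi(a\sqrt t)$. Its derivative $q'(t)=a\phi(a\sqrt t)/(2\sqrt t)$ is decreasing. For $t\ge1$, with $z=a\sqrt t$, we have

$$
q'(t)\le q'(1)=\frac{a\phi(a)}2,
\qquad
t\,q'(t)=\frac{z\phi(z)}2\le\frac1{2\sqrt{2\pi e}}<\frac18 .
$$

The second bound holds because $z\phi(z)$ is largest at $z=1$, and $2\pi e>2\cdot3\cdot\frac83=16$. Splitting $j=t+(j-t)$ under the integral sign gives

$$
j(q_j-q_{j-1})
=\int_{j-1}^j t\,q'(t)\,dt+\int_{j-1}^j(j-t)\,q'(t)\,dt
<\frac18+\frac{a\phi(a)}4 .
$$

This is less than $q_1/4$, since $q_1=\frac12+\int_0^a\phi(s)\,ds>\frac12+a\phi(a)$. ∎

#### Proof for Theorem 1

Let $k\ge2$ and $0\le\tau<1$, and set $b_{k+1}=0$. The product rule and the identity $(k-j)\binom kj=(j+1)\binom k{j+1}$ give

$$
-(1-\tau)\frac{\partial b_j}{\partial\tau}=jb_j-(j+1)b_{j+1}.
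$$

Differentiating (1) and collecting the coefficient of each $b_j$, we obtain

$$
-(1-\tau)\frac{\partial}{\partial\tau}\mathcal P(k,\tau)
=q_1b_1+\sum_{j=2}^k j(q_j-q_{j-1})\,b_j. \tag{3}
$$

By Lemma 2, and because $b_k>0$, the right-hand side is strictly less than

$$
q_1b_1+\frac{q_1}4(1-b_0-b_1)
=\frac{q_1}4\Big(1-\tau^k+3k(1-\tau)\tau^{k-1}\Big)
=\frac{q_1}4(1-\tau)B_k(\tau).
$$

Dividing by $1-\tau$ and using $\frac{\partial}{\partial\tau}\mathcal P(1,\tau)=-q_1$ proves (2).

Now let $k\ge3$ and $\tau\le\frac12$. The coefficients of $B_k$ are positive, and $2^k=8\cdot2^{k-3}\ge8(k-2)\ge3k-1$. Hence

$$
B_k(\tau)\le B_k(\tfrac12)=2+\frac{3k-1}{2^{k-1}}\le4 .
$$

By (2), the gap has a positive derivative throughout $[0,\frac12]$. It starts at $\Delta\mathcal P(k,0)=q_k-q_1>0$, so it is also positive there. ∎

### Proofs for the Implications

#### Proof for Corollary 1

The polynomial $B_k$ is strictly increasing on $[0,\infty)$, with $B_k(0)=1$ and $B_k(\frac34)=4+3(k-1)(\frac34)^{k-1}>4$. So $\tau_k$ exists, is unique, and lies in $(0,\frac34)$. The claim about the gap follows from (2) and $q_k>q_1$.

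The values of $\tau_2$ and $\tau_3$ come from $B_2(\tau)=1+7\tau$ and $B_3(\tau)=1+\tau+10\tau^2$. Next,

$$
B_{k+1}(\tau)-B_k(\tau)=\tau^{k-1}\big((3k+4)\tau-3k\big).
$$

This is negative at $\tau=\tau_k$. For $k=2,3$ this follows by substitution, and for $k\ge4$ it follows from $\tau_k<\frac34\le\frac{3k}{3k+4}$. Hence $\tau_{k+1}>\tau_k$. Finally, for each fixed $\tau\in[0,\frac34)$ we have $B_k(\tau)\to1/(1-\tau)<4$, so $\tau_k\to\frac34$. ∎

#### Proof for Proposition 1

Put $c_0=0$, $c_1=q_1$, and $c_j=j(q_j-q_{j-1})$ for $j\ge2$. By Lemma 2, all these numbers lie in $[0,1]$. If $J$ is binomial with parameters $k$ and $1-\tau$, then (3) gives, for each fixed $a$,

$$
\frac{\partial}{\partial\tau}\Delta\mathcal P(k,\tau)=q_1-\frac{\mathbb E[c_J]}{1-\tau}.
$$

Evaluate this at $a=(k(1-\tau))^{-1/2}$ and let $k\to\infty$. Then $q_1\to\frac12$. By the law of large numbers, $a^2J\to1$ and $J\to\infty$ in probability. When $J\ge2$, the mean value theorem provides $t\in(J-1,J)$ such that

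$$
c_J=\frac Jt\cdot\frac{a\sqrt t\,\phi(a\sqrt t)}2 .
$$

Therefore $c_J\to\phi(1)/2$ in probability, and boundedness gives $\mathbb E[c_J]\to\phi(1)/2$. The derivative thus tends to $\frac12\big(1-\frac{\phi(1)}{1-\tau}\big)$, which is negative. ∎
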